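\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\dv}{\boldsymbol{\delta}}
\newcommand{\nv}{\boldsymbol{\nu}}
\newcommand{\pX}{\mathsf{X}}
\newcommand{\pY}{\mathsf{Y}}
\newcommand{\pZ}{\mathsf{Z}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

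\begin{document}

\title{Barren plateaus suppress cost differences\\ for any number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-free optimizers train a quantum circuit by comparing cost values. In a barren plateau the differences between these values are known to be exponentially small, provided that the circuit has polynomially many parameters. The known bounds grow with the parameter count, and become vacuous for overparameterized circuits. Here we remove this dependence. Consider an $n$-qubit circuit with independent periodic gates, arbitrary unital noise, and a smooth loss. If every partial derivative of the cost has variance at most $F$, we prove that the cost has variance $\OC(\sqrt{nF})$, however many parameters there are. The cost difference across a displacement of $\ell_1$-length $\ell$ then has variance $\OC(\min\{\ell^2F,\ \ell F,\ \sqrt{nF},\ 1\})$. Explicit circuits attain this bound up to a constant, for every displacement and every $F$ between $b^{-n}$ and $1$, where $b<4$ is fixed. The proof rests on an inequality that weights each gate by the entropy it adds to the parameter-averaged state. We also show that the parameter-free bound fails if qubits can be reset, or if a parameter can appear in two gates.
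\end{abstract}

\section{Introduction}

Variational quantum algorithms and quantum neural networks encode a task in a cost function $C(\thv)$, which is estimated on a quantum device and minimized by a classical routine~\cite{vqa}. Whether this scales to many qubits depends on the shape of the cost landscape. The best understood obstruction is the barren plateau~\cite{mcclean,cerezo,wang}, in which each partial derivative of the cost has a variance $F$ that is exponentially small in the number of qubits $n$.

An optimizer need not use derivatives, and it may compare points that are far apart. Arrasmith, Cerezo, Czarnik, Cincio and Coles~\cite{source} showed that such comparisons are also affected. For a circuit with $m$ parameters, they bounded the variance of the cost difference across a Euclidean distance $L$ by
\begin{equation}\label{eq:old}
m^2L^2F\,.
\end{equation}
This led to the equivalence of barren plateaus and cost concentration for $m\in\OC(\poly(n))$~\cite{gorges}. The strongest general bound that we know of is
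\begin{equation}\label{eq:poincare}
\Var[C]\leq mF\,,
\end{equation}
which gives $4mF$ for cost differences. It follows from the Poincar\'e inequality used by Napp~\cite[Lemma~1]{napp}. Miao and Barthel~\cite[Theorem~2]{miao} proved its counterpart for Haar-random gates, and remarked that it could probably be tightened.

These bounds add up one contribution per parameter, so they say nothing once $m\geq 1/F$. This leaves open a natural way around the problem. Overparameterization tends to remove spurious local minima, and for expressive circuits it requires exponentially many parameters~\cite{overparam}. With that many parameters the gradient can be long although each of its entries is tiny. One might therefore hope that moving all parameters at once produces a cost difference that is easy to measure. For general bounded periodic functions this can indeed happen.

In this work we prove that it cannot happen for quantum circuits with independent gates and unital noise. Our main result is
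\begin{equation}\label{eq:headline}
\Var[C]\in\OC\big(\sqrt{nF}\big)\,,
\end{equation}
with no dependence on the number of parameters, the depth, or the locality of the gates. Hence a barren plateau exponentially suppresses cost differences without any assumption on $m$ or $L$. The reason is entropic. A random gate can imprint new information on the state only by increasing the entropy of the averaged state, and $n$ qubits hold at most $n$ bits of entropy.

We also find the optimal dependence on the distance. The worst-case variance of a cost difference first grows quadratically with the step length, then linearly, and finally saturates at the level~\eqref{eq:headline}. We construct circuits that attain all three regimes. Thus the quantity bounded in~\eqref{eq:old} is determined up to a constant factor for every decay rate $F=b^{-n}$ with $1<b<4$.

\section{Theoretical Background}

We first specify the circuits and costs, and then recall the relevant facts about optimizers and barren plateaus. Logarithms are natural, and $S(\rho)=-\Tr[\rho\ln\rho]$ is the von Neumann entropy.

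\subsection{Cost function}

A parameterized circuit on $n$ qubits is a channel of the form
\begin{equation}\label{eq:circuit}
\Phi_{\thv}=\UC_m(\theta_m)\circ\Lambda_m\circ\dots\circ\UC_1(\theta_1)\circ\Lambda_1\,,
\qquad
\UC_\mu(\theta)(\rho)=e^{-i\theta H_\mu}\rho\, e^{i\theta H_\mu}\,.
\end{equation}
The $\Lambda_\mu$ are fixed channels. Unless stated otherwise they are unital, which covers all fixed unitary gates as well as Pauli and depolarizing noise. A final fixed channel can be absorbed into the measured observable.

Each $H_\mu$ is a Hermitian operator with integer eigenvalues, so that $\thv$ lives on the torus $(\mathbb{R}/2\pi\mathbb{Z})^m$. The generators of Ref.~\cite{source} have two distinct eigenvalues. We normalize such a generator to have eigenvalues $0$ and $1$, by rescaling its parameter and dropping a global phase. For a Pauli operator $P$ this gives the usual rotation $e^{-i\theta P/2}$. We place no restriction on $m$.

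We consider cost functions
\begin{equation}\label{eq:cost}
C(\thv)=\sum_{x\in\SC}w_x\,g_x\big(\Tr[O_x\Phi_{\thv}(\rho_x)]\big)\,.
\end{equation}
Here $\SC$ is a finite training set of any size, the weights $w_x\geq0$ sum to one, the $\rho_x$ are input states, and the $O_x$ are Hermitian with $\|O_x\|\leq1$. The losses $g_x:[-1,1]\to\mathbb{R}$ are twice continuously differentiable, with
\begin{equation}
|g_x'|\leq K\,,\qquad |g_x''|\leq K\,.
\end{equation}
The case $C(\thv)=\Tr[O\Phi_{\thv}(\rho)]$, which we call a \emph{linear cost}, has $K=1$. The mean squared error with labels in $[-1,1]$ has $K=4$.

\subsection{Gradient-free optimizers}

A gradient-free optimizer chooses its next point using only estimates of the cost at earlier points. Nelder--Mead and COBYLA compare the vertices of a simplex, Powell's method compares points on a line, and simultaneous perturbation methods move all coordinates together. The basic quantity for all of them is
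\begin{equation}
\Delta C=C(\thv_B)-C(\thv_A)\,.
\end{equation}
We measure a displacement $\dv=\thv_B-\thv_A$ by its $\ell_1$-length on the torus,
\begin{equation}\label{eq:ell}
\ell=\sum_{\mu=1}^m\operatorname{dist}(\delta_\mu,2\pi\mathbb{Z})\,.
\end{equation}
If $L=\|\dv\|_2$, then $\ell\leq\sqrt m\,L$. Also $\ell\leq\pi m$.

\subsection{Barren plateaus}

Random parameters are always uniform on the torus. By periodicity, each derivative $\partial_\mu C=\partial C/\partial\theta_\mu$ has mean zero.

\begin{definition}[Barren plateau]\label{def:BP}
A family of costs has a barren plateau if
\begin{equation}\label{eq:F}
\Var_{\thv}[\partial_\mu C(\thv)]\leq F\qquad\text{for all }\mu\,,
\end{equation}
where $F=F(n)\in\OC(b^{-n})$ for some $b>1$.
\end{definition}

Barren plateaus arise from deep random circuits~\cite{mcclean}, global observables~\cite{cerezo}, and noise~\cite{wang}. Their link to concentration has been extended to photonic circuits with non-uniform parameters~\cite{photonic}. Their consequences for optimizers have been studied through query complexity~\cite{nietner}, hypothesis testing~\cite{pitfalls}, and convergence analysis~\cite{qin}. Our inequalities use only~\eqref{eq:F}, whatever its cause and whatever the size of $F$.

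We will also need the \emph{influence} of a parameter on a function $f$ on the torus,
\begin{equation}\label{eq:influence}
I_\mu(f)=\E\big[(f-\E_{\theta_\mu}f)^2\big]\,,
\end{equation}
where $\E_{\theta_\mu}$ averages over $\theta_\mu$ alone. Parseval's identity gives $I_\mu(C)\leq\Var[\partial_\mu C]$; see Eq.~\eqref{eq:parseval} below.

\section{Main Results}

We begin with the bound on cost differences and its optimality. We then state the inequality behind it, and turn to optimizers. The propositions are proved in the Appendix.

\subsection{Suppressed cost differences at any depth}

\begin{proposition}\label{prop:main}
Let the cost~\eqref{eq:cost} satisfy~\eqref{eq:F}. Then, for any number of parameters,
\begin{equation}\label{eq:varC}
\Var_{\thv}[C]\leq 9K\sqrt{nF}\,.
\end{equation}
If $\thv_A$ is random and $\thv_B=\thv_A+\dv$ for a fixed displacement of length $\ell$, then $\E[\Delta C]=0$ and
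\begin{equation}\label{eq:G}
\Var_{\thv_A}[\Delta C]\leq\min\big\{\ell^2F,\ 2\ell F,\ 36K\sqrt{nF}\big\}\,.
\end{equation}
In particular, in a barren plateau $\Var[\Delta C]\in\OC(K\sqrt n\,b^{-n/2})$, uniformly in $m$ and $\dv$.
\end{proposition}

The first two entries of~\eqref{eq:G} are elementary and hold for every continuously differentiable function on the torus. The first is at most $mL^2F$, and can also be extracted from the line-integral argument of Ref.~\cite{source}. The second replaces the parameter count in~\eqref{eq:poincare} by the distance travelled. The third is our main contribution, and it uses the structure of the circuit. For fixed $K$ it takes over when $\ell$ exceeds a multiple of $\sqrt{n/F}$.

\begin{corollary}\label{cor:indep}
Under the same assumptions, let $\thv_A$ and $\thv_B$ be independent random points. Then $\E[\Delta C]=0$ and $\Var[\Delta C]\leq18K\sqrt{nF}$.
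\end{corollary}

This follows from~\eqref{eq:varC}, since here $\Var[\Delta C]=2\Var[C]$.

For a linear cost with two-eigenvalue generators, only the frequencies $0,\pm1$ occur in each parameter. Then $\Var[\partial_\mu C]=I_\mu(C)\leq\Var[C]$, which is the known fact that concentration implies a barren plateau~\cite{gorges,miao}. Together with~\eqref{eq:varC}, this shows that the equivalence of the two phenomena holds without the assumption $m\in\OC(\poly(n))$ made in those works.

None of the three entries in~\eqref{eq:G} can be improved by more than a constant.

\begin{proposition}\label{prop:sharp}
Let $0<\epsilon<1$, $n\geq4/\epsilon$, and $4^{-(1-\epsilon)n}\leq F\leq1$. Let $m\geq1$, and let $\dv\in\mathbb{R}^m$ be any displacement, of length $\ell$. There is a noiseless $n$-qubit circuit whose $m$ parameterized gates are single-qubit rotations, and a linear cost satisfying~\eqref{eq:F}, for which
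\begin{equation}\label{eq:lower}
\Var_{\thv_A}[\Delta C]\geq\frac{\sqrt\epsilon}{35}\,\min\big\{\ell^2F,\ \ell F,\ \sqrt{nF},\ 1\big\}\,.
\end{equation}
\end{proposition}

The last entry matches the trivial bound $|\Delta C|\leq2K$. In particular, for $F=b^{-n}$ with $1<b<4$, the largest variance of a cost difference over all linear costs and all displacements is $\Theta(\sqrt n\,b^{-n/2})$. Both the halving of the exponent and the factor $\sqrt n$ are unavoidable.

\subsection{The entropy budget of a circuit}

Fix an input $\rho$. Let $\tau_\mu$ and $\sigma_\mu$ be the parameter-averaged states just before and just after the $\mu$-th parameterized gate:
\begin{equation}
\sigma_0=\rho\,,\qquad\tau_\mu=\Lambda_\mu(\sigma_{\mu-1})\,,\qquad\sigma_\mu=\E_{\theta}\big[\UC_\mu(\theta)(\tau_\mu)\big]\,.
\end{equation}
The entropy added by this gate is
\begin{equation}
s_\mu=S(\sigma_\mu)-S(\tau_\mu)\geq0\,.
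\end{equation}
This quantity is known as the relative entropy of frameness, or asymmetry, of $\tau_\mu$~\cite{gour}.

\begin{proposition}\label{prop:entropy}
Consider a circuit~\eqref{eq:circuit} on any finite-dimensional system, with arbitrary (not necessarily unital) channels $\Lambda_\mu$. For any Hermitian $O$, the function $f(\thv)=\Tr[O\Phi_{\thv}(\rho)]$ satisfies
\begin{equation}\label{eq:entropy}
\big(\Var[f]\big)^2\leq8\,\Tr[\sigma_mO^2]\sum_{\mu=1}^ms_\mu\,I_\mu(f)\,.
\end{equation}
\end{proposition}

Unital channels do not decrease entropy. For them $S(\tau_\mu)\geq S(\sigma_{\mu-1})$, and hence
\begin{equation}\label{eq:budget}
\sum_{\mu=1}^ms_\mu\leq S(\sigma_m)-S(\rho)\,.
\end{equation}
On $n$ qubits this is at most $n\ln2$. For a linear cost we therefore get $\Var[C]\leq\sqrt{(8\ln2)\,nF}$ at once. Note that a gate with $s_\mu=0$ drops out of~\eqref{eq:entropy}, no matter how large its gradient is. To pass to nonlinear losses we use the multilevel estimator of Blanchet and Glynn~\cite{blanchet}, which expresses the cost as an expectation value on a random number of copies of the circuit with bounded mean.

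Equation~\eqref{eq:entropy} has the shape of the inequality of O'Donnell, Saks, Schramm and Servedio for decision trees~\cite{osss}, with $s_\mu$ in place of the probability that a variable is queried. It also resembles the Aaronson--Ambainis conjecture~\cite{aa}, of which proofs have recently appeared~\cite{turturean,huffstutler}. That statement bounds the largest influence of a bounded polynomial from below in terms of its variance and its degree. It does not yield~\eqref{eq:varC}, because the degree of a cost can be $m$ even on one qubit. A classical precedent for a length-independent bound is the weight lemma for regular branching programs~\cite{brry}.

For a common class of circuits there is a parameter-free bound that is linear in $F$.

\begin{proposition}\label{prop:clifford}
Suppose that the parameterized gates are Pauli rotations and the $\Lambda_\mu$ are Clifford unitaries. Then a linear cost satisfying~\eqref{eq:F} has $\Var[C]\leq2nF$, and $\Var[\Delta C]\leq8nF$ for every displacement.
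\end{proposition}

This covers hardware-efficient ansatzes made of Pauli rotations and CNOT or CZ gates, at any depth. The cost $\frac1n\sum_{\mu=1}^n\cos\theta_\mu$ has $\Var[C]=nF$, so the order is again optimal.

\subsection{Consequences for gradient-free optimizers}

By Chebyshev's inequality, for every fixed displacement and every $c>0$,
\begin{equation}
P(|\Delta C|\geq c)\leq\frac{36K\sqrt{nF}}{c^2}\,.
\end{equation}
In a barren plateau, then, a typical comparison needs exponential precision. Enlarging the simplex does not change this, and neither does perturbing exponentially many parameters at once.

The standard argument from statistical query lower bounds, developed for parameterized circuits by Nietner~\cite{nietner}, extends this to adaptive methods. Consider an optimizer that starts at a random $\thv_A$ and queries $\thv_A+\dv_1,\dots,\thv_A+\dv_T$, where each $\dv_t$ is determined by the earlier answers and an independent random seed. Let the oracle return $\E[C]$ whenever the true value is within $c$ of it, and the true value otherwise. This oracle is always accurate to within $c$. Fix the seed and consider the run in which every answer is $\E[C]$. Its displacements do not depend on $\thv_A$, so each of its points is uniformly distributed. By~\eqref{eq:varC} and a union bound, with probability at least
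\begin{equation}
1-\frac{9KT\sqrt{nF}}{c^2}
\end{equation}
all of these points have cost within $c$ of the mean, and then this is the run that takes place. In this model of limited precision, leaving the plateau with constant probability takes $\Omega\big(c^2/(K\sqrt{nF})\big)$ evaluations, for any number of parameters.

Proposition~\ref{prop:main} can also be read in the opposite direction. If the cost has variance $v$, then some single parameter has gradient variance at least $v^2/(81K^2n)$. The earlier guarantee~\eqref{eq:poincare} was $v/m$, which deteriorates with the depth.

\section{Explicit Circuits}\label{sec:examples}

We now describe the function used to prove Proposition~\ref{prop:sharp}, and show that two of our assumptions cannot be dropped. We write $\pX,\pY,\pZ$ for the Pauli matrices.

For $k\geq1$ put $h=\arctan(k^{-1/2})$ and
\begin{equation}\label{eq:u}
u_k(\varphi_1,\dots,\varphi_k)=\operatorname{Im}\prod_{r=1}^k\big(\cos h+i\sin h\cos\varphi_r\big)\,.
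\end{equation}
This is the expectation of $\sin(h\sum_r\pX_r)$ in the product of the states $(\ket0+e^{i\varphi_r}\ket1)/\sqrt2$. Each factor has modulus at most one, so
\begin{equation}\label{eq:u-grad}
|\partial_ru_k|\leq\sin h\leq k^{-1/2}\,.
\end{equation}
Expanding the product gives
\begin{equation}\label{eq:u-lin}
u_k=\frac{\gamma}{\sqrt k}\sum_{r=1}^k\cos\varphi_r+\dots\,,\qquad\gamma^2=(1+1/k)^{-k}\geq1/e\,,
\end{equation}
where the omitted terms are multiples of products of at least three distinct cosines. By orthogonality, $\Var[u_k]\geq1/(2e)$. So $k$ qubits suffice to combine $k$ weak dependencies into a fluctuation of constant size.

\paragraph{Resets.}
If qubits can be reset, two qubits suffice for every $k$. Take $k=m$ and prepare the first qubit in $\ket+$. In round $\mu$, reset the second qubit to $\ket+$, apply $e^{-i\theta_\mu\pZ/2}$ to it, and then apply $e^{ih\pX}$ to it controlled on the first qubit. This multiplies the matrix element $\bra1\rho\ket0$ of the first qubit by $\cos h+i\sin h\cos\theta_\mu$. Measuring $\pY$ on the first qubit gives $C=u_m(\thv)$. Hence
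\begin{equation}
\Var[\partial_\mu C]\leq1/m\,,\qquad\Var[C]\geq1/(2e)\,.
\end{equation}
With $m=2^n$ and $n-2$ idle qubits, this is a barren plateau whose cost does not concentrate. Proposition~\ref{prop:entropy} quantifies the effect. A single-qubit reset lowers the entropy by at most $\ln2$, so a linear cost with $R$ resets obeys $\Var[C]\leq\sqrt{(8\ln2)(n+R)F}$. The example attains this up to a constant.

\paragraph{Shared parameters.}
If each parameter may appear in two gates, one noiseless qubit suffices. Now let $h=\arcsin(m^{-1/2})$. Start in $\ket0$, apply
\begin{equation}
W(\theta_\mu)=e^{-i\theta_\mu\pZ/2}\,e^{-ih\pX/2}\,e^{i\theta_\mu\pZ/2}\,,\qquad\mu=1,\dots,m\,,
\end{equation}
and measure $\pZ$. Since $\|W'(\theta)\|=\sin(h/2)$, we have $(\partial_\mu C)^2\leq4\sin^2(h/2)\leq2/m$. Each $W$ rotates the Bloch vector by $h$ about a uniformly random horizontal axis. Its height $z$ therefore becomes $z'=z\cos h+\sqrt{1-z^2}\,\sin h\,\sin\varphi$, with $\varphi$ uniform. It follows that
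\begin{equation}
\E[z'\,|\,z]=z\cos h\,,\qquad\E[z'^2\,|\,z]-\tfrac13=\big(1-\tfrac{3}{2m}\big)\big(z^2-\tfrac13\big)\,.
\end{equation}
Iterating from $z=1$ gives
\begin{equation}
\Var[C]=\tfrac13+\tfrac23\big(1-\tfrac3{2m}\big)^m-\big(1-\tfrac1m\big)^m\ \longrightarrow\ \tfrac13+\tfrac23e^{-3/2}-e^{-1}>0.11\,.
\end{equation}
Taking $m=2^n$ again gives a barren plateau without concentration.

\section{Discussion}

The link between vanishing gradients and vanishing cost differences has so far come from summing over parameters, and so it applied only when there were not too many of them. We have shown that the link survives at every depth. What limits the fluctuations of the cost is the entropy that the register can absorb. As long as the partial derivatives stay exponentially small, adding independent gates cannot give a gradient-free optimizer a signal at polynomial precision.

For polynomially many parameters, our bounds improve the earlier ones by polynomial factors, and Proposition~\ref{prop:sharp} shows that no more is possible in general. For unrestricted $m$ they give exponential suppression where the earlier bounds gave none.

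The examples of Section~\ref{sec:examples} mark the limits of the result. With resets or shared parameters, small partial derivatives need not imply a flat landscape, so gradient variances alone can be a misleading diagnostic for very deep circuits of those kinds.

Two questions remain. Our upper bounds hold for all $F$, but the matching circuits need $F\geq4^{-(1-\epsilon)n}$, and we do not know the optimal saturation level for smaller $F$. In addition, the proof uses the invariance of the uniform distribution. It would be useful to know what replaces Proposition~\ref{prop:entropy} for initializations confined to a small region.

\newpage
\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:main}}

We must show that $\Var[C]\leq9K\sqrt{nF}$, and that $\Delta C$ has mean zero and variance at most $\min\{\ell^2F,2\ell F,36K\sqrt{nF}\}$. We use Proposition~\ref{prop:entropy}, whose proof in Appendix~\ref{app:entropy} is independent of this one.

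\paragraph{Dependence on the distance.}
By periodicity we may take $\dv\in[-\pi,\pi]^m$, so that $\ell=\sum_\mu|\delta_\mu|$. Both $\thv_A$ and $\thv_B$ are uniform, which gives
\begin{equation}\label{eq:four}
\E[\Delta C]=0\,,\qquad\Var[\Delta C]\leq4\Var[C]\,.
\end{equation}
Write $C(\thv)=\sum_{\nv\in\mathbb{Z}^m}c_{\nv}e^{i\nv\cdot\thv}$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
I_\mu(C)=\sum_{\nv:\,\nu_\mu\neq0}|c_{\nv}|^2\leq\sum_{\nv}\nu_\mu^2|c_{\nv}|^2=\Var[\partial_\mu C]\leq F\,,
\end{equation}
and
\begin{equation}\label{eq:fourier-diff}
\Var[\Delta C]=\sum_{\nv}4\sin^2(\nv\cdot\dv/2)\,|c_{\nv}|^2\,.
\end{equation}
We have $4\sin^2(y/2)\leq\min\{y^2,2|y|\}$. The Cauchy--Schwarz inequality and the integrality of $\nu_\mu$ give, respectively,
\begin{equation}
(\nv\cdot\dv)^2\leq\ell\sum_\mu|\delta_\mu|\,\nu_\mu^2\,,\qquad|\nv\cdot\dv|\leq\sum_\mu|\delta_\mu|\,\nu_\mu^2\,.
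\end{equation}
Inserting these in~\eqref{eq:fourier-diff} and using~\eqref{eq:parseval} yields the bounds $\ell^2F$ and $2\ell F$. By~\eqref{eq:four}, it remains to prove~\eqref{eq:varC}.

\paragraph{Writing the loss as a sum of expectation values.}
We follow the construction of Ref.~\cite{blanchet}. Fix $x$. On one copy of the register let $D_{x,0}=g_x(O_x)-g_x(0)$. For $j\geq1$ take $2^j=2r$ copies. Let $M'$ and $M''$ be the averages of $O_x$ over the first $r$ and the last $r$ copies, and put
\begin{equation}
D_{x,j}=g_x\Big(\frac{M'+M''}2\Big)-\frac{g_x(M')+g_x(M'')}2\,.
\end{equation}
The copies of $O_x$ commute. In a state $\omega^{\otimes2^j}$ they behave as independent, identically distributed random variables in $[-1,1]$, with mean $y=\Tr[O_x\omega]$.

Let $e_j$ be the expectation of $g_x$ evaluated at the average of $2^j$ such variables. Then $D_{x,0}$ has mean $e_0-g_x(0)$, and $D_{x,j}$ has mean $e_j-e_{j-1}$ for $j\geq1$. Since $g_x$ is $K$-Lipschitz, $|e_J-g_x(y)|\leq K2^{-J/2}$. Thus
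\begin{equation}\label{eq:telescope}
\Big|\sum_{j=0}^J\Tr\big[D_{x,j}\,\omega^{\otimes2^j}\big]-g_x(y)+g_x(0)\Big|\leq K2^{-J/2}\,.
\end{equation}

Next we bound the second moments. Clearly $|D_{x,0}|\leq K$. For $j\geq1$, Taylor's theorem gives $|D_{x,j}|\leq K(M'-M'')^2/8$. The variable $r(M'-M'')$ is a sum of $r$ independent centered terms, each with second moment at most $2$ and fourth moment at most $8$. Its fourth moment is therefore at most $8r+12r(r-1)\leq12r^2$. So $D_{x,j}$ has second moment at most $12K^2/(64r^2)=\frac34K^24^{-j}$. For all $j\geq0$ and all states $\omega$ we conclude that
\begin{equation}\label{eq:second}
\Tr\big[D_{x,j}^2\,\omega^{\otimes2^j}\big]\leq K^24^{-j}\,.
\end{equation}

\paragraph{An auxiliary circuit.}
Fix $J$. For $0\leq j\leq J$ let $p_j=2^{-3j/2}/\zeta$, where $\zeta$ makes the $p_j$ sum to one. On the space $\bigoplus_{x,j}(\mathbb{C}^{2^n})^{\otimes2^j}$, take the input and observable
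\begin{equation}
\rho=\bigoplus_{x,j}w_xp_j\,\rho_x^{\otimes2^j}\,,\qquad O=\bigoplus_{x,j}\frac{D_{x,j}}{p_j}\,.
\end{equation}
The $\mu$-th generator acts on each block as the sum of $H_\mu$ over the copies, and has integer eigenvalues. The $\mu$-th fixed channel removes the off-diagonal blocks and applies $\Lambda_\mu^{\otimes2^j}$ to block $(x,j)$. This channel is unital. The output of the auxiliary circuit is $\bigoplus_{x,j}w_xp_j\,\Phi_{\thv}(\rho_x)^{\otimes2^j}$. Let $f_J(\thv)$ be the expectation of $O$ in this state. By~\eqref{eq:telescope}, $f_J$ converges uniformly to $C-\sum_xw_xg_x(0)$ as $J\to\infty$.

Let $\sigma_m$ be the averaged output, and note that $\sum_{j\geq0}2^{-j/2}=2+\sqrt2$. Equation~\eqref{eq:second} gives
\begin{equation}
\Tr[\sigma_mO^2]\leq K^2\sum_{j=0}^J\frac{4^{-j}}{p_j}\leq(2+\sqrt2)\,K^2\zeta\,.
\end{equation}
The states $\rho$ and $\sigma_m$ are block diagonal with the same block weights, so the entropy of those weights cancels in the difference of their entropies. Block $(x,j)$ consists of $2^jn$ qubits, and hence
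\begin{equation}
S(\sigma_m)-S(\rho)\leq n\ln2\sum_{j=0}^Jp_j2^j\leq\frac{(2+\sqrt2)\,n\ln2}{\zeta}\,.
\end{equation}
Proposition~\ref{prop:entropy} and Eq.~\eqref{eq:budget} now give
\begin{equation}
(\Var[f_J])^2\leq8\ln2\,(2+\sqrt2)^2K^2\,n\,\max_\mu I_\mu(f_J)\leq81K^2n\,\max_\mu I_\mu(f_J)\,.
\end{equation}
Variances and influences are continuous under uniform convergence and do not see additive constants. Letting $J\to\infty$ and using~\eqref{eq:parseval} proves~\eqref{eq:varC}. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

We construct a linear cost that satisfies~\eqref{eq:F} and~\eqref{eq:lower}. Reducing modulo $2\pi$, and reversing the direction of rotations where needed, we may assume that every $\delta_\mu\in[0,\pi]$. For a uniform angle $\varphi$ we will use
\begin{equation}\label{eq:cos}
\E\big[(\cos(\varphi+\alpha)-\cos\varphi)^2\big]=1-\cos\alpha\,.
\end{equation}

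\paragraph{Short displacements.}
Suppose $\ell<\pi/2$. Apply all rotations $e^{-i\theta_\mu\pZ/2}$ to one qubit in the state $\ket+$, and measure $\sqrt F\,\pX$. Then $C=\sqrt F\cos(\sum_\mu\theta_\mu)$ satisfies~\eqref{eq:F}, and $\Var[\Delta C]=F(1-\cos\ell)\geq\ell^2F/3$.

\paragraph{Long displacements.}
Suppose $\ell\geq\pi/2$. Go through the parameters in order, closing a block as soon as the sum of its $\delta_\mu$ reaches $\pi/2$. This produces $N\geq1$ blocks with sums in $[\pi/2,3\pi/2)$, and a remainder with sum below $\pi/2$. Hence $N\geq\ell/(2\pi)$. Set
\begin{equation}
k_0=\lfloor\epsilon n\rfloor-1\geq\frac{\epsilon n}2\,,\qquad k=\min\{N,k_0\}\,,\qquad M=\max\Big\{1,\Big\lfloor\min\Big\{\frac Nk,\frac1{\sqrt{kF}}\Big\}\Big\rfloor\Big\}\,.
\end{equation}
Then $Mk\leq N$. Label $Mk$ of the blocks by pairs $(j,r)$ with $1\leq j\leq M$ and $1\leq r\leq k$. Let $\varphi_{jr}$ and $\alpha_{jr}$ be the sums of $\theta_\mu$ and of $\delta_\mu$ over block $(j,r)$. The angles $\varphi_{jr}$ are independent and uniform, and $1-\cos\alpha_{jr}\geq1$.

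The circuit has $k$ data qubits in $\ket+$, one ancilla in $\ket0$, and an address register of $n-k-1\geq(1-\epsilon)n$ qubits. Since $M\leq F^{-1/2}\leq2^{(1-\epsilon)n}$, the address register can be prepared in a uniform superposition of $M$ basis states.

For a parameter $\theta_\mu$ in block $(j,r)$, flip the ancilla if the address is $j$ and data qubit $r$ is in $\ket1$, apply $e^{-i\theta_\mu\pZ/2}$ to the ancilla, and undo the flip. Up to a global phase, this multiplies the selected basis states by $e^{i\theta_\mu}$. Every other parameter rotates the ancilla about $\pZ$ while it is in $\ket0$, and has no effect. At the end, measure $a\sin(h\sum_r\pX_r)$ on the data qubits, where $h=\arctan(k^{-1/2})$ and $a=\min\{1,M\sqrt{kF}\}$. With $u_k$ as in~\eqref{eq:u}, the cost is
\begin{equation}
C=\frac aM\sum_{j=1}^Mu_k(\varphi_{j1},\dots,\varphi_{jk})\,.
\end{equation}

By~\eqref{eq:u-grad}, $\Var[\partial_\mu C]\leq a^2/(M^2k)\leq F$. In~\eqref{eq:fourier-diff}, keep only the Fourier modes that involve a single block. Equations~\eqref{eq:u-lin} and~\eqref{eq:cos} give
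\begin{equation}
\Var[\Delta C]\geq\frac{a^2\gamma^2}{M^2k}\sum_{j,r}(1-\cos\alpha_{jr})\geq\frac{a^2}{eM}\,.
\end{equation}
If $kF>1$, then $M=a=1$ and the right side is $1/e$. Otherwise $M\leq(kF)^{-1/2}$ and $M\geq\frac12\min\{N/k,(kF)^{-1/2}\}$, so that
\begin{equation}
\frac{a^2}M=MkF\geq\tfrac12\min\{NF,\sqrt{kF}\}\,.
\end{equation}
Here either $k=k_0$, or $k=N$ and $\sqrt{kF}\geq kF=NF$. In all cases,
\begin{equation}
\Var[\Delta C]\geq\frac1{2e}\min\big\{NF,\sqrt{k_0F},1\big\}\geq\frac{\sqrt\epsilon}{4\pi e}\min\big\{\ell F,\sqrt{nF},1\big\}\,.
\end{equation}
Since $4\pi e<35$, this proves~\eqref{eq:lower}. \qed

\section{Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}

The claim is that $(\Var[f])^2\leq8\Tr[\sigma_mO^2]\sum_\mu s_\mu I_\mu(f)$. We write the variance as a sum of contributions, one for each step of the circuit, and split each contribution in two. One part is bounded by the entropy of the step times its influence. The other part is bounded by the increase of a potential, and these increases telescope.

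We use two standard facts. The relative entropy $D(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)]$ does not increase under channels~\cite{lindblad}. The adjoint of a channel satisfies Kadison's inequality $\Lambda^\dagger(X^2)\geq\Lambda^\dagger(X)^2$ for Hermitian $X$~\cite{kadison}.

\subsection{Splitting each gate into binary steps}

Choose $q\geq1$ such that $2^q$ exceeds every difference of eigenvalues of every $H_\mu$. Let $\Gamma_j\subset\mathbb{R}/2\pi\mathbb{Z}$ be the group of multiples of $2\pi/2^j$. Generate each parameter as a sum of independent angles,
\begin{equation}
\theta_\mu=\phi_{\mu,1}+\dots+\phi_{\mu,q}+\phi_{\mu,q+1}\,,
\end{equation}
where $\phi_{\mu,j}$ is uniform on $\Gamma_j$ for $j\leq q$, and $\phi_{\mu,q+1}$ is uniform on the circle. Then $\thv$ is uniform on the torus.

Number the pairs $(\mu,j)$ lexicographically as $t=1,\dots,T$. From now on, a subscript $t$ refers to this refined circuit. Step $t=(\mu,j)$ applies a channel $\Lambda_t$ and then the unitary $U_t(\phi_t)=e^{-i\phi_tH_\mu}$. The channel is $\Lambda_\mu$ if $j=1$, and the identity otherwise. Let $\rho_t$ be the random state after step $t$, with $\rho_0=\rho$, and put
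\begin{equation}
\sigma_t=\E[\rho_t]\,,\qquad\tau_t=\Lambda_t(\sigma_{t-1})\,,\qquad\xi_t=\tau_t-\sigma_t\,,\qquad s_t=S(\sigma_t)-S(\tau_t)\,.
\end{equation}
Each step has the following two properties.
\begin{itemize}
\item[(a)] For every value of $\phi_t$, the state $U_t(\phi_t)\tau_tU_t(\phi_t)^\dagger$ is $\sigma_t+\xi_t$ or $\sigma_t-\xi_t$.
\item[(b)] Both $\sigma_t\pm\xi_t$ are states of entropy $S(\sigma_t)-s_t$.
\end{itemize}
Indeed, for $j\leq q$ the state $\tau_t$ is invariant under $\Gamma_{j-1}$, which has index two in $\Gamma_j$. Its orbit under $\Gamma_j$ thus consists of at most two unitarily equivalent states, with average $\sigma_t$. For $j=q+1$, the state $\tau_t$ is invariant under $\Gamma_q$. Its matrix elements between eigenspaces of $H_\mu$ then vanish unless the eigenvalues differ by a multiple of $2^q$. By the choice of $q$, it commutes with $H_\mu$, and so $\xi_t=0$.

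Let $I_t=\E[(f-\E_{\phi_t}f)^2]$. The function $\E_{\theta_\mu}f$ does not depend on $\phi_t$, and $\E_{\phi_t}f$ is the best mean-square approximation to $f$ among such functions. Hence $I_t\leq I_\mu(f)$. The $s_t$ are nonnegative by concavity of the entropy, and those belonging to gate $\mu$ add up to $s_\mu$. Finally, $\sigma_T$ is the averaged output of the original circuit. It is therefore enough to prove
\begin{equation}\label{eq:goal}
(\Var[f])^2\leq8\Tr[\sigma_TO^2]\sum_{t=1}^Ts_tI_t\,.
\end{equation}

\begin{lemma}\label{lem:entropy}
For every Hermitian $X$, $\ \Tr[X\xi_t]^2\leq2s_t\Tr[\sigma_tX^2]$.
\end{lemma}

\begin{proof}
By (b), $2s_t=D(\sigma_t+\xi_t\|\sigma_t)+D(\sigma_t-\xi_t\|\sigma_t)$. Measure in an eigenbasis of $X$, with eigenvalues $x_a$. Write the outcome probabilities of $\sigma_t\pm\xi_t$ as $p_a(1\pm v_a)$, where $|v_a|\leq1$. Monotonicity of the relative entropy gives
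\begin{equation}
2s_t\geq\sum_ap_a\big[(1+v_a)\ln(1+v_a)+(1-v_a)\ln(1-v_a)\big]\geq\sum_ap_av_a^2\,.
\end{equation}
Since $\Tr[X\xi_t]=\sum_ap_av_ax_a$ and $\Tr[\sigma_tX^2]=\sum_ap_ax_a^2$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Two quadratic forms}

On the real vector space of Hermitian operators, define the positive semidefinite quadratic forms
\begin{equation}
A_t(X)=\Var\big[\Tr[X\rho_t]\big]\,,\qquad B_t(X)=\Tr[\sigma_tX^2]\,.
\end{equation}
These forms are deterministic. We write $A_t(X,Y)$ and $B_t(X,Y)$ for the associated symmetric bilinear forms. At step $t$, let $\phi$ be distributed as $\phi_t$, and set
\begin{equation}
X^\phi=U_t(\phi)^\dagger XU_t(\phi)\,,\qquad\overline X=\E_\phi[X^\phi]\,,\qquad X^\circ=X-\overline X\,.
\end{equation}

Conditioned on $\phi_t=\phi$, the variable $\Tr[X\rho_t]$ equals $\Tr[\Lambda_t^\dagger(X^\phi)\rho_{t-1}]$. By (a), its conditional mean is $\Tr[X\sigma_t]\pm\Tr[X\xi_t]$. The law of total variance gives
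\begin{equation}\label{eq:A}
A_t(X)=\E_\phi\big[A_{t-1}(\Lambda_t^\dagger(X^\phi))\big]+\Tr[X\xi_t]^2\,.
\end{equation}
Kadison's inequality gives
\begin{equation}\label{eq:B}
B_t(X)=\E_\phi\Tr\big[\sigma_{t-1}\Lambda_t^\dagger\big((X^\phi)^2\big)\big]\geq\E_\phi\big[B_{t-1}(\Lambda_t^\dagger(X^\phi))\big]\,.
\end{equation}

Because $\phi_t$ is uniform on a group, conjugating $\rho_t$ by $U_t(\phi)$ does not change its distribution. So $A_t$ and $B_t$ are invariant under $X\mapsto X^\phi$. The operator $\overline X$ is fixed by this action, while $Y^\circ$ averages to zero. Hence $A_t(\overline X,Y^\circ)=B_t(\overline X,Y^\circ)=0$, that is,
\begin{equation}\label{eq:orth}
A_t(X,Y^\circ)=A_t(X^\circ,Y^\circ)\,,\qquad B_t(X,Y^\circ)=B_t(X^\circ,Y^\circ)\,.
\end{equation}
Likewise $\xi_t$ averages to zero, so
\begin{equation}\label{eq:xi}
\Tr[X\xi_t]=\Tr[X^\circ\xi_t]\,.
\end{equation}

Now evolve the observable backwards, by $O_T=O$ and $O_{t-1}=\Lambda_t^\dagger(O_t^{\phi_t})$. The operator $O_t$ depends only on $\phi_{t+1},\dots,\phi_T$, so it is independent of $(\rho_t,\phi_t)$. For every $t$ we have $f=\Tr[O_t\rho_t]$. Put $X=O_t$ in~\eqref{eq:A}, take expectations, and sum over $t$. Since $A_0=0$ and $A_T(O)=\Var[f]$, we obtain
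\begin{equation}\label{eq:decomp}
\Var[f]=\sum_{t=1}^T\E\big[\Tr[O_t\xi_t]^2\big]\,.
\end{equation}
Moreover $\Tr[\overline{O_t}\,\rho_t]=\E_{\phi_t}f$, so $\Tr[O_t^\circ\rho_t]=f-\E_{\phi_t}f$. For fixed $\phi_{t+1},\dots,\phi_T$ this has mean zero, and therefore
\begin{equation}\label{eq:inf}
\E\big[A_t(O_t^\circ)\big]=I_t\,.
\end{equation}

\subsection{The potential}

Fix $\eta>0$ and define
\begin{equation}\label{eq:Q}
Q_t(X)=\min_{Y+Z=X}\big\{A_t(Y)+\eta B_t(Z)\big\}\,.
\end{equation}
This is the parallel sum~\cite{anderson} of $A_t$ and $\eta B_t$. Its use here is modeled on the potential arguments of online ridge regression~\cite{abbasi}. A nonnegative quadratic function on a finite-dimensional space attains its minimum, and the minimizer can be chosen to depend linearly on $X$. We fix such a choice. Clearly $0\leq Q_t(X)\leq\eta B_t(X)$.

\begin{lemma}\label{lem:split}
Let $X=Y+Z$ be the minimizing decomposition in~\eqref{eq:Q}. Then
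\begin{align}
\Tr[Y\xi_t]^2&\leq Q_t(X)-\E_\phi\big[Q_{t-1}(\Lambda_t^\dagger(X^\phi))\big]\,,\label{eq:Y}\\
\Tr[Z\xi_t]^2&\leq\frac{s_t}{2\eta}\,A_t(X^\circ)\,.\label{eq:Z}
\end{align}
\end{lemma}

\begin{proof}
Applying~\eqref{eq:A} to $Y$ and~\eqref{eq:B} to $Z$, we find
\begin{equation}
Q_t(X)\geq\E_\phi\big[A_{t-1}(\Lambda_t^\dagger(Y^\phi))+\eta B_{t-1}(\Lambda_t^\dagger(Z^\phi))\big]+\Tr[Y\xi_t]^2\,.
\end{equation}
The two arguments inside the expectation add up to $\Lambda_t^\dagger(X^\phi)$, so~\eqref{eq:Y} follows from the definition of $Q_{t-1}$.

Minimality implies $A_t(Y,W)=\eta B_t(Z,W)$ for every Hermitian $W$. Taking $W=Z^\circ$ and using~\eqref{eq:orth} gives
\begin{equation}
\eta B_t(Z^\circ)=A_t(Y^\circ,Z^\circ)=\tfrac14\big[A_t(Y^\circ+Z^\circ)-A_t(Y^\circ-Z^\circ)\big]\leq\tfrac14A_t(X^\circ)\,.
\end{equation}
By~\eqref{eq:xi} and Lemma~\ref{lem:entropy}, $\Tr[Z\xi_t]^2=\Tr[Z^\circ\xi_t]^2\leq2s_tB_t(Z^\circ)$. This proves~\eqref{eq:Z}.
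\end{proof}

Apply Lemma~\ref{lem:split} to $X=O_t$, and call the decomposition $O_t=Y_t+Z_t$. After taking expectations, the right side of~\eqref{eq:Y} is $\E[Q_t(O_t)]-\E[Q_{t-1}(O_{t-1})]$. These terms telescope, so
\begin{equation}
\sum_{t=1}^T\E\big[\Tr[Y_t\xi_t]^2\big]\leq Q_T(O)\leq\eta\Tr[\sigma_TO^2]\,.
\end{equation}
Equations~\eqref{eq:Z} and~\eqref{eq:inf} give
\begin{equation}
\sum_{t=1}^T\E\big[\Tr[Z_t\xi_t]^2\big]\leq\frac1{2\eta}\sum_{t=1}^Ts_tI_t\,.
\end{equation}
Using $(y+z)^2\leq2y^2+2z^2$ in~\eqref{eq:decomp}, we conclude that
\begin{equation}
\Var[f]\leq2\eta\Tr[\sigma_TO^2]+\frac1\eta\sum_{t=1}^Ts_tI_t\,.
\end{equation}
Taking the infimum over $\eta>0$ and squaring yields~\eqref{eq:goal}. \qed

\section{Proof of Proposition~\ref{prop:clifford}}

We show that at most $2n$ gates contribute to the variance. Commute all Clifford gates to the end of the circuit and absorb them into the observable. What remains is a sequence of rotations generated by Pauli operators $P_1,\dots,P_m$, up to signs. Averaging the $\mu$-th rotation gives the channel $\omega\mapsto\frac12(\omega+P_\mu\omega P_\mu)$. These channels commute with each other. Hence $\sigma_{\mu-1}$ commutes with $P_1,\dots,P_{\mu-1}$, and with all their products.

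Let $C_\mu$ be the average of $C$ over $\theta_1,\dots,\theta_\mu$, with $C_0=C$. The differences $C_{\mu-1}-C_\mu$ are mutually orthogonal, so
\begin{equation}
\Var[C]=\sum_{\mu=1}^m\E\big[(C_{\mu-1}-C_\mu)^2\big]\,.
\end{equation}
The difference $C_{\mu-1}-C_\mu$ is the average of $C-\E_{\theta_\mu}C$ over $\theta_1,\dots,\theta_{\mu-1}$. By Jensen's inequality, the $\mu$-th term is at most $I_\mu(C)\leq F$.

Since the cost is linear, $C_{\mu-1}$ is the expectation value obtained by running gates $\mu,\dots,m$ on $\sigma_{\mu-1}$. If $P_\mu$ is proportional to a product of earlier generators, then gate $\mu$ leaves $\sigma_{\mu-1}$ unchanged, and the $\mu$-th term vanishes. Pauli operators modulo phases form a vector space of dimension $2n$ over $\mathbb{F}_2$, so this happens for all but at most $2n$ indices. Thus $\Var[C]\leq2nF$, and~\eqref{eq:four} gives $\Var[\Delta C]\leq8nF$. \qed

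\end{document}
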